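# Errors-in-Variables Regression on a Nonlinear Autoregression with Laplace-Type Innovations: Lyapunov Exponents and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

With normal measurement errors and independent data, a regression function of finite smoothness can be estimated only at a logarithmic rate. The standard theory for mixing processes gives the same rate. We show that this rate can be far from optimal for a geometrically mixing covariate. The covariate follows an autoregression $X^\circ_{j+1}=T(X^\circ_j)+\eta_{j+1}$. Its innovations are Laplace or, more generally, two-sided sums of $\gamma$ exponential variables. The innovation and error distributions are known. If $T$ is known and is bounded and analytic in a strip, the risk decreases faster than every power of $\log n$ at each point $x$ where the Lyapunov exponent $\lambda(x)$ of $T$ is positive. If $T$ is a trigonometric polynomial and the errors are normal or Cauchy, the minimax risk for smoothness $s$ at almost every such point is

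$$\exp\Big\{-(s+o(1))\sqrt{\lambda(x)\log n/\gamma}\Big\},$$

whatever the scale of the errors. In the same model the risk is at least of order $(\log n)^{-s}$ at all but countably many points of the basin of an attracting cycle. For errors with finite variance, the optimal rate is attained in probability without knowing the coefficients of $T$. For known $T$, we also obtain asymptotic normality about the true regression function, with an exponent arbitrarily close to the optimal one.

*Abbreviated title.* Errors-in-variables and Lyapunov exponents.

*AMS 2020 Subject Classification.* Primary 62G08. Secondary 62M10, 62C20, 37E05.

*Key words and phrases.* Asymptotic normality, deconvolution, errors-in-variables, Lyapunov exponent, minimax rate, mixing processes, nonlinear autoregression.

## 1 Introduction

Suppose that responses $Y_j$ are recorded along with noisy measurements $X_j=X_j^\circ+\varepsilon_j$ of a stationary covariate, $j=1,\dots,n$. The object of interest is $m(x)=E(Y_j\mid X_j^\circ=x)$. Conditional moments and distribution functions are included by transforming $Y_j$. For independent data and super smooth errors, such as normal or Cauchy errors, the optimal rate over a Hölder class is a power of $\log n$. See Carroll and Hall (1988) and Fan (1991) for densities, and Fan and Truong (1993) for regression.

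Fan and Masry (1992) proved that the deconvolution kernel estimator is asymptotically normal for mixing processes, with the same asymptotic variance as under independence. In their super smooth case the standard deviation is polynomially small and the bias is in general logarithmic, so the limit law cannot be centered at $m(x)$. Later work on deconvolution under weak dependence also recovers the rates of the independent case; see Comte, Dedecker and Taupin (2008), Kulik (2008) and Lacour (2008). The same type of estimator was applied to chaotic systems by Blanke, Bosq and Guégan (2003). These rates cannot be improved uniformly over a class that contains the independent sequences. That leaves open the best rate for a given dependent covariate.

Two other lines of work are related. Gassiat, Le Corff and Lehéricy (2020) used dependence to identify an unknown error distribution. Lalley (1999) and Lalley and Nobel (2006) showed that the states of a deterministic hyperbolic system cannot be recovered from normal noise, and the latter asked whether estimation might still be possible.

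We study the nonlinear autoregression

$$X^\circ_{j+1}=T(X^\circ_j)+\eta_{j+1}.\tag{1.1}$$

The following assumptions hold throughout.

**Condition 1.1.**

i) $T$ is real on the real line, and is holomorphic and bounded in a strip $|\operatorname{Im}z|<4a$, where $0<a\le1$.

ii) The $\eta_j$ are i.i.d. copies of $\theta_1E_1+\dots+\theta_\gamma E_\gamma$. Here the $E_i$ are independent standard exponential variables, and the $\theta_i$ are nonzero and not all of one sign.

iii) The $\varepsilon_j$ are i.i.d. and independent of $\{X_j^\circ,Y_j\}$. Their characteristic function satisfies $|\phi_\varepsilon(t)|\ge\exp\{-A(1+|t|^\beta)\}$ for some $A>0$ and $\beta\ge1$.

iv) The process $\{X_j^\circ\}$ is the stationary Markov chain (1.1). Given this process, the $Y_j$ are independent, and the distribution of $Y_j$ is a fixed function of $X_j^\circ$.

Laplace innovations have $\gamma=2$. In general the density $q$ of $\eta_j$ is continuous and positive. By partial fractions, it is an exponential polynomial with real exponents on each half line. Hence

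$$q(v-y)\asymp q(v),\qquad v\in R,\ y\text{ in a bounded set},\tag{1.2}$$

where $\asymp$ means that the ratio lies between positive constants. The chain therefore satisfies Doeblin's condition, its stationary density satisfies $f^\circ\asymp q$, and $\{X_j^\circ,\varepsilon_j,Y_j\}$ is uniformly mixing at a geometric rate. The mixing conditions of Fan and Masry (1992) thus hold in this model.

Fix $s>0$, $\nu>2$ and $L\ge1$, and put $l=\lceil s\rceil-1$. Let $\mathcal M$ be the class of conditional distributions of the response for which

$$E(|Y_j|^\nu\mid X_j^\circ)\le L,\qquad |m^{(l)}(u)-m^{(l)}(v)|\le L|u-v|^{s-l}.$$

With $T$ and the distributions of $\eta_j$ and $\varepsilon_j$ known, the minimax risk at $x$ is

$$R_n(x)=\inf_{\hat m}\sup_{\mathcal M}E|\hat m-m(x)|.$$

Let $T^j$ be the $j$th iterate of $T$. When the limit exists, and is positive in the case of $\tau_n$, define

$$\lambda=\lambda(x)=\lim_{j\to\infty}\frac1j\log|(T^j)'(x)|,\qquad \tau_n=\sqrt{\lambda\log n/\gamma}.$$

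Thus $\lambda$ is the Lyapunov exponent of the recursion (1.1) run without noise. Our results are as follows.

- If $\lambda(x)>0$, then $R_n(x)\le\exp\{-c(\log n)^{1/(2\beta+1)}\}$ for large $n$ (Theorem 2.1).
- Let $T$ be a trigonometric polynomial, and let the error density be analytic in the sense of Condition 3.1. Then $\log R_n(x)\sim-s\tau_n$ for almost every $x$ with $\lambda(x)>0$. At all but countably many points in the basin of an attracting cycle, $R_n(x)\ge c(\log n)^{-s}$ (Theorem 3.1).
- For trigonometric $T$ and errors with finite variance, the upper bound holds in probability with unknown coefficients (Theorem 2.2). For known $T$, at the points where $\log R_n(x)\sim-s\tau_n$, a studentized estimator with nearly optimal exponent is asymptotically normal about $m(x)$ (Theorem 3.2).

As an example, take Laplace innovations, normal errors and $T(u)=\vartheta\sin u$. For $0<\vartheta<1$ every orbit tends to the attracting fixed point $0$, and the logarithmic lower bound applies. For $\vartheta=\pi$, the map is unimodal on $[0,\pi]$ with negative Schwarzian derivative, and its critical orbit lands on a repelling fixed point. Then $\lambda(x)$ equals a positive constant $\lambda$ for almost every real $x$ (Misiurewicz, 1981; Keller, 1990). The optimal rate is $\exp\{-(s+o(1))\sqrt{(\lambda/2)\log n}\}$ almost everywhere, for every positive error variance.

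We now describe the estimator. If $F(u)=\int f(t)e^{itu}dt$ with $f$ integrable, define its deconvolution with frequency cutoff $K$ by

$$F^\sharp(y)=\int_{-K}^K\frac{f(t)e^{ity}}{\phi_\varepsilon(t)}dt,\qquad\text{so that}\qquad EF^\sharp(u+\varepsilon_j)=\int_{-K}^Kf(t)e^{itu}dt.\tag{1.3}$$

For a complex parameter $z$, put

$$C_z(u)=\frac1{u-z},\qquad P_z(u)=\frac{T(u)-T(z)}{u-z},\qquad \mathcal A=\prod_{i=1}^\gamma\Big(1+\theta_i\frac d{dz}\Big).$$

The function $C_z$ acts as a kernel with bandwidth $|\operatorname{Im}z|$. The next identity exchanges it for a kernel at the following time point.

**Proposition 1.1.** *If $T(z)$ is not real, then*

$$E\Big[P_z(X_0^\circ)\,\big(\mathcal AC_w(X_1^\circ)\big)\big|_{w=T(z)}\ \Big|\ X_0^\circ=u\Big]=C_z(u),$$

*where $\mathcal A$ acts on the parameter $w$.*

**Proof.** If $F$ and $F'$ are bounded, integration by parts gives $E(F-\theta F')(y+\theta E_1)=F(y)$. Also $\partial_wC_w(y)=-\partial_yC_w(y)$. Applying these facts $\gamma$ times yields $E\,\mathcal AC_w(y+\eta_1)=C_w(y)$. Take $y=T(u)$ and note that $P_z(u)C_{T(z)}(T(u))=C_z(u)$. □

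The proposition suggests the backward recursion

$$W_N(z)=C_z^\sharp(X_N),\qquad W_j(z)=P_z^\sharp(X_j)\,(\mathcal AW_{j+1})(T(z)),\quad 0\le j<N.\tag{1.4}$$

We will start at a point $z$ at distance about $e^{-\lambda k}$ from $x$. After about $k$ steps its orbit is well away from the real axis, and ordinary deconvolution of the last kernel is inexpensive. Step $j$ costs a factor of about $e^{\gamma\lambda(k-j)}$. Equating the product $e^{\gamma\lambda k^2/2}$ with $\sqrt n$ gives $\lambda k=\tau_n$.

Several ingredients are known. Inversion of Laplace noise by a differential operator appears in Stefanski and Carroll (1990). Products of deconvolution kernels over consecutive times are used by Fan and Masry (1992), with a fixed number of factors. Relations between Cauchy kernels at $z$ and at $T(z)$ are familiar in complex dynamics; see Levin, Sodin and Yuditski (1991). Our use of unbiased substitutes for local polynomial weights follows Delaigle, Fan and Carroll (2009). To our knowledge, the recursion (1.4) and the resulting rates are new. We treat regression on one lag, and we make no claim for innovations outside Condition 1.1 ii).

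Section 2 contains the upper bounds. Section 3 contains the lower bounds and asymptotic normality. The complex orbit is constructed in the Appendix. We write $B(z,r)$ for a closed disc. The constants $c$ and $C$ may depend on $x$ and the model, but not on $k$, $n$ or the member of $\mathcal M$.

## 2 Upper bounds at points with a positive Lyapunov exponent

### 2.1 Preliminaries

The sharp results use the following condition.

**Condition 2.1.** $T(u)=\sum_{|p|\le d}c_pe^{ipu}$ is a real trigonometric polynomial of degree $d\ge1$.

Other periods are covered by a change of scale. We treat two cases together. In case A only Condition 1.1 is assumed. In case B, Condition 2.1 holds as well.

Fix $x$ with $\lambda=\lambda(x)>0$. Put $x_j=T^j(x)$ and $D_j=|(T^j)'(x)|$. For an integer $k$, let

$$\omega=\omega_k=\sqrt k+\max_{j\le k}|\log D_j-\lambda j|=o(k),\qquad \mu_j=(1+1/k)|T'(x_j)|\quad(j<k).$$

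Define radii by $\varrho_0=e^{-\lambda k-5\omega}$ and $\varrho_{j+1}=\mu_j\varrho_j$.

**Lemma 2.1.** *For large $k$ and $j<k$, we have $|T'|\le\mu_j$ on $B(x_j,2e^{-3\omega})$, and $T$ maps $B(x_j,\varrho_j)$ into $B(x_{j+1},\varrho_{j+1})$. Moreover,*

$$\varrho_j\le e^{-\lambda(k-j)-3\omega},\qquad 0\le j\le k.\tag{2.1}$$

**Proof.** We have $|T'(x_j)|=D_{j+1}/D_j\ge e^{-2\omega}$. Since $T''$ is bounded near the real axis, $T'$ varies by at most $Ce^{-3\omega}\le e^{-2\omega}/k$ on the first disc. Next, $\varrho_j\le eD_j\varrho_0$, which gives (2.1). The inclusion follows from these two bounds. □

The next lemma is proved in the Appendix.

**Lemma 2.2.** *For large $k$ there are an integer $N>k$ with $N=k+o(k)$ and points $z_j=T^j(z_0)$, $0\le j\le N$, such that $|z_0-x|\le\varrho_0$ and:*

A. *in case A, $|\operatorname{Im}z_j|\le a$ for $j<N$, and $|\operatorname{Im}z_N|\ge a$;*

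B. *in case B, $\sum_{j<N}|\operatorname{Im}z_j|=o(k)$ and $z_N=ik^3$.*

For $k\le j<N$, let $\mu_j$ be the larger of $1$ and $\sup_{B(z_j,a)}|T'|$. In case A these numbers are bounded. In case B they are at most $Ce^{d|\operatorname{Im}z_j|}$. In both cases $\sum_{k\le j<N}\log\mu_j=o(k)$. Set

$$r_N=e^{-5\omega},\qquad r_j=\frac{r_{j+1}}{(1+1/k)\mu_j},\qquad B_j=B(z_j,r_j).$$

Then, uniformly in $j$,

$$r_j\le e^{-3\omega},\qquad \log(1/r_j)=\lambda\max(k-j,0)+o(k).\tag{2.2}$$

For $j<k$, Lemma 2.1 shows that $B_j\subset B(x_j,2e^{-3\omega})$. Hence $|T'|\le\mu_j$ on $B_j$ for every $j<N$, and

$$B\big(T(z),r_{j+1}/(2k)\big)\subset B_{j+1},\qquad z\in B_j.\tag{2.3}$$

The disc $B_N$ misses the real axis, and $T$ preserves that axis. Therefore every $B_j$ misses it. In particular,

$$|\operatorname{Im}z_0|\ge r_0,\qquad |\operatorname{Im}T(z)|\ge r_{j+1}/(2k)\quad(z\in B_j).\tag{2.4}$$

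**Lemma 2.3.** *In (1.3), take $K=K_0k^2$ with a large constant $K_0$ in case A, and $K=d$ in case B. For large $k$, the function $W_0$ in (1.4) is holomorphic on $B_0$. For $z\in B_0$ and real $u$,*

$$\big|E[W_0(z)\mid X_0^\circ=u]-C_z(u)\big|\le e^{-k^2},\qquad |W_0(z)|\le\Omega_k,$$

*where $\Omega_k$ is nonrandom and*

$$\log\Omega_k=\begin{cases}O(k^{2\beta+1})&\text{in case A},\\ \gamma\lambda k^2/2+o(k^2)&\text{in case B}.\end{cases}\tag{2.5}$$

**Proof.** We first examine the Fourier representations. For $C_z$, the function $f$ in (1.3) is supported on a half line, where its modulus is $e^{-|t||\operatorname{Im}z|}$. For $z\in B_N$, the error caused by the cutoff is therefore at most $Ce^{-aK/2}$ in case A, and at most $e^{1-k^3}$ in case B.

In case A, let $|\operatorname{Im}z|\le2a$. Then $P_z(u)$ is holomorphic in $u$ and bounded by $C/(1+|u-z|)$ on $|\operatorname{Im}u|\le3a$. Plancherel's identity on the lines $\operatorname{Im}u=\pm3a$, followed by the Cauchy–Schwarz inequality, gives a representation with $\int|f(t)|e^{a|t|}dt\le C$. In case B,

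$$P_z(u)=i\sum_{|p|\le d}c_p\int_0^pe^{itu}e^{i(p-t)z}dt.$$

Thus, for $z\in B_j$, the representation of $P_z$ has $\int|f|\le S_j$, where $S_j=C$ in case A and $S_j=Ce^{d|\operatorname{Im}z_j|}$ in case B. Its cutoff error is at most $\Delta$, where $\Delta=Ce^{-aK}$ in case A and $\Delta=0$ in case B. The functions $P_z^\sharp$ and $C_z^\sharp$ are holomorphic in $z$, since they are integrals of $P_z$ and $C_z$ against a square integrable function that does not depend on $z$.

By (2.3) and Cauchy's estimate, any $F$ holomorphic on $B_{j+1}$ satisfies

$$|(\mathcal AF)(T(z))|\le C(k/r_{j+1})^\gamma\sup_{B_{j+1}}|F|,\qquad z\in B_j.\tag{2.6}$$

Let $\Pi=\prod_{j<N}CS_j(k/r_{j+1})^\gamma$, with every factor at least one. By (2.2) and Lemma 2.2,

$$\log\Pi=\gamma\lambda k^2/2+o(k^2).$$

Put $\Phi=\max_{|t|\le K}|\phi_\varepsilon(t)|^{-1}$. Iterating (2.6) in (1.4) gives $|W_0|\le C\Phi^{N+1}\Pi$. Condition 1.1 iii) now yields (2.5).

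Let $\Delta_j$ be the supremum of $|E[W_j(z)\mid X_j^\circ=u]-C_z(u)|$ over real $u$ and $z\in B_j$. The function inside the modulus is holomorphic in $z$. The error $\varepsilon_j$ is independent of $(X_j^\circ,W_{j+1})$, so we may average over it first. The Markov property, Proposition 1.1, (2.4) and (2.6) then give

$$\Delta_j\le\frac{2k}{r_{j+1}}\Delta+CS_j(k/r_{j+1})^\gamma\Delta_{j+1}.$$

Hence $\Delta_0\le\Pi(N\Delta+\Delta_N)$, where $\Delta_N$ is the cutoff error of $C_z$. This is at most $e^{-k^2}$ for large $k$, provided that $K_0$ is large enough in case A. □

We next form a weight that estimates $m(x)$.

**Lemma 2.4.** *For large $k$ there is a real function $U_k$ of $X_0,\dots,X_N$ such that*

$$\sup_{\mathcal M}|E(Y_0U_k)-m(x)|\le e^{-s\lambda k+o(k)},\qquad \|U_k\|_\infty\le e^{o(k)}\Omega_k.$$

**Proof.** Put $x'=\operatorname{Re}z_0$ and $b=|\operatorname{Im}z_0|$. By (2.2) and (2.4), each of $b$, $r_0$ and $\varrho_0$ is $e^{-\lambda k+o(k)}$. Also $|x-x'|\le\varrho_0$. Consider

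$$w(u)=\frac{Q(v)}{b(1+v^2)^{l+2}},\qquad v=\frac{u-x'}b,$$

where $Q$ is a real polynomial of degree at most $l$. The matrix

$$\Big(\int v^{p+p'}(1+v^2)^{-l-2}f^\circ(x'+bv)\,dv\Big)_{0\le p,p'\le l}$$

is uniformly positive definite, because $f^\circ$ is bounded below near $x$. We may therefore choose $Q$, with coefficients bounded by $e^{o(k)}$, so that $\int wFf^\circ=F(x)$ for every polynomial $F$ of degree at most $l$. Taylor's formula gives

$$\Big|\int wmf^\circ-m(x)\Big|\le C\int|w(u)||u-x|^sdu\le e^{-s\lambda k+o(k)}.\tag{2.7}$$

By partial fractions,

$$w(u)=\operatorname{Re}\sum_{p=0}^{l+1}\alpha_pb^p\,\partial_z^pC_z(u)\big|_{z=z_0},\qquad |\alpha_p|\le e^{o(k)}.$$

Define

$$U_k=\operatorname{Re}\sum_{p=0}^{l+1}\alpha_pb^pW_0^{(p)}(z_0).$$

Since $b/r_0=e^{o(k)}$, Lemma 2.3 and Cauchy's estimate give the bound on $\|U_k\|_\infty$. They also give $|E(U_k\mid X_0^\circ=u)-w(u)|\le e^{-k^2+o(k)}$. By Condition 1.1, $E(Y_0U_k)=E\{m(X_0^\circ)U_k\}$, and (2.7) completes the proof. □

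Logarithmic factors in the sample size do not affect our rates, so we may average over widely spaced times. Let

$$t_i=i\lceil\log^2n\rceil,\qquad 1\le i\le M_n=\lfloor n/\lceil\log^2n\rceil\rfloor-1.$$

For a bounded function $U$ of at most $\lfloor\log n\rfloor+1$ consecutive measurements, define

$$\hat m_n(U)=\frac1{M_n}\sum_{i=1}^{M_n}Y_{t_i}U(X_{t_i},X_{t_i+1},\dots).\tag{2.8}$$

Geometric uniform mixing has two consequences, both uniform over $\mathcal M$. First, the joint distribution of the blocks in (2.8) is within $ne^{-c\log^2n}$ in total variation of that of independent blocks. Second, by the covariance inequality for uniformly mixing sequences,

$$\operatorname{var}\hat m_n(U)\le C\,EU^2/M_n.\tag{2.9}$$

### 2.2 Main Results

**Theorem 2.1.** *Suppose that Condition 1.1 holds and $\lambda(x)>0$.*

A. *There is $c>0$ such that $R_n(x)\le\exp\{-c(\log n)^{1/(2\beta+1)}\}$ for large $n$.*

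B. *If Condition 2.1 also holds, then $R_n(x)\le\exp\{-(s+o(1))\tau_n\}$.*

**Proof.** By Lemma 2.4 and (2.9), the risk of $\hat m_n(U_k)$ is at most

$$e^{-s\lambda k+o(k)}+e^{o(k)}\Omega_kn^{-1/2}\log n.$$

In case A, take $k=\lfloor c_1(\log n)^{1/(2\beta+1)}\rfloor$, with $c_1$ so small that $\Omega_k\le n^{1/4}$. In case B, fix $0<\kappa<1$ and take $k=\lfloor\kappa\tau_n/\lambda\rfloor$. Then $\Omega_k=n^{\kappa^2/2+o(1)}$. In both cases the second term is polynomially small. Part A follows, and part B follows on letting $\kappa\to1$. □

The Lyapunov exponent need not depend continuously on $T$. Nevertheless an estimate of $T$ suffices, because the weights involve only short blocks. Parametric estimation in autoregressions with measurement error is studied by Dedecker, Samson and Taupin (2014). The choice of weights by worst-case bias and size follows the approach of Donoho (1994).

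**Theorem 2.2.** *Suppose that Conditions 1.1 and 2.1 hold and $E\varepsilon_j^2<\infty$. There is an estimator $\tilde m_n$ that uses the degree of $T$, but neither its coefficients nor $\lambda(x)$, with the following property. Whenever $\lambda(x)>0$ and $0<\kappa<1$,*

$$\sup_{\mathcal M}P\big\{|\tilde m_n-m(x)|>e^{-\kappa s\tau_n}\big\}\to0.$$

**Proof.** For $|p|\le d$,

$$\frac{E\{(X_1-E\eta_1-E\varepsilon_1)e^{-ipX_0}\}}{\phi_\varepsilon(-p)}=\sum_{|p'|\le d}c_{p'}\frac{Ee^{i(p'-p)X_0}}{\phi_\varepsilon(p'-p)}.$$

The matrix of this system is a Gram matrix in $L_2(f^\circ)$ and is nonsingular. Solve the empirical equations on the first half of the sample, and round the real coefficients to multiples of $1/n$. The resulting $\hat T$ takes countably many values, and $\|\hat T-T\|_\infty=O_P(n^{-1/2})$.

For a real trigonometric polynomial $S$, let $E_S$ denote expectation in the model with $S$ in place of $T$. For bounded $U=U(X_0,\dots,X_{\lfloor\log n\rfloor})$, put

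$$J_S(U)=\sup_{\mathcal M}|E_S(Y_0U)-m(x)|+n^{-1/2}(\log n)^2\|U\|_\infty.$$

Choose $\hat U$ to minimize $J_{\hat T}$ within $1/n$. Let $\tilde m_n$ be the average in (2.8) with $U=\hat U$, restricted to $t_i>n/2+\log^2n$.

Since $q'$ is integrable, the transition distributions for $S$ and $T$ differ by at most $C\|S-T\|_\infty$ in total variation. By Doeblin's condition, so do the stationary distributions. Consequently,

$$|J_S(U)-J_T(U)|\le C(\log n)\|S-T\|_\infty\|U\|_\infty.$$

With probability tending to one, we thus have $J_T/2\le J_{\hat T}\le3J_T/2$ for all $U$. On this event $J_T(\hat U)\le3J_T(U_k)+2/n$. Take $k=\lfloor\kappa'\tau_n/\lambda\rfloor$ with $\kappa<\kappa'<1$. Then $J_T(\hat U)\le e^{-(\kappa's+o(1))\tau_n}$.

Up to a vanishing error in total variation, the blocks used by $\tilde m_n$ are independent of each other and of $\hat T$. For independent blocks, the conditional bias and standard deviation are at most $CJ_T(\hat U)$. Chebyshev's inequality gives the result. □

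## 3 Optimal rates and asymptotic normality

### 3.1 Preliminaries

In this section we assume Conditions 1.1 and 2.1, together with the following.

**Condition 3.1.** The errors have a density $h$ that is holomorphic in a strip. For some $a_0>0$ and $A_0<\infty$,

$$|h(y+\zeta)|\le A_0\int_{-1}^1h(y+v)\,dv,\qquad y\in R,\ |\zeta|\le a_0.$$

Normal and Cauchy densities of every scale satisfy this condition.

The lower bound rests on the fact that the conditional density of a covariate, given the data, is very close to a holomorphic function near $x$. We begin with the local effect of one innovation.

**Lemma 3.1.** *There is an entire function $G$, with $|G(\zeta)|\le C|\zeta|^{\gamma-1}$ for $|\zeta|\le2$, that has the following property. If $w\ge0$ is integrable against $q$ and $y_0$ is real, then for real $y$ with $|y-y_0|\le1$,*

$$(q*w)(y)=H(y)+\int_{y_0}^yG(y-v)w(v)\,dv,$$

*provided that $(q*w)(y_0)<\infty$. Here $H$ is holomorphic and $|H|\le C(q*w)(y_0)$ on $B(y_0,1)$. The same statement holds for convolution with the reflected density $q(-\,\cdot)$.*

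**Proof.** Let $q_+$ and $q_-$ be the exponential polynomials that agree with $q$ on the positive and negative half lines. Comparison with their leading terms gives $|q_\pm(t+\zeta)|\le Cq(t)$ for $\pm t\ge0$ and $|\zeta|\le2$. The Fourier transform of $q$ is $O(|t|^{-\gamma})$, so $q$ has $\gamma-2$ continuous derivatives. Hence $G=q_+-q_-$ vanishes to order at least $\gamma-1$ at zero. The formula holds with

$$H(y)=\int_{v<y_0}q_+(y-v)w(v)\,dv+\int_{v>y_0}q_-(y-v)w(v)\,dv.\qquad\square$$

Define

$$\mathcal P_k=\{T^j(\zeta):\ \zeta\in\mathbb C,\ T'(\zeta)=0,\ 1\le j\le k\}.$$

This set has at most $2dk$ points.

**Lemma 3.2.** *Let $x$ be real and $0<\delta\le1$, and suppose that $B(x,\delta)$ misses $\mathcal P_k$. Let $1\le j\le k$. Every real $u$ with $|T^j(u)-x|<\delta$ lies in the range of a unique univalent inverse branch $\chi$ of $T^j$ on the open disc of radius $\delta$ about $x$. This branch is real on the real diameter, and $|\chi'|\le C/\delta$ on $B(x,\delta/2)$.*

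**Proof.** The map $T$ is the composition of $z\mapsto e^{iz}$ with a Laurent polynomial that has poles at $0$ and $\infty$. It is therefore a covering over the complement of its critical values. By induction, $T^j$ maps each component of the preimage of the open disc conformally onto that disc. A component that meets the real axis is invariant under conjugation, so its branch is real on the diameter.

By Koebe's one-quarter theorem, the component contains the open disc of radius $\delta|\chi'(x)|/4$ about $\chi(x)$. It contains no critical point of $T$, whereas every closed real interval of length $2\pi$ contains one. Thus $|\chi'(x)|\le4\pi/\delta$. Koebe's distortion theorem gives $|\chi'|\le12|\chi'(x)|$ on $B(x,\delta/2)$. See Conway (1995) for both theorems. □

We call such a map $\chi$ a *real branch of depth $j$*. The identity is the branch of depth zero.

**Lemma 3.3.** *For each real $x$ there are constants $c_0,C_0>0$ with the following property. Let $k\ge1$, $b>0$, $0<\delta\le1$ and $I=[x-b,x+b]$. Assume that:*

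i) *there are radii $\varrho_j\le c_0$, $0\le j\le k$, with $\varrho_0=3b$, such that $T$ maps $B(x_j,\varrho_j)$ into $B(x_{j+1},\varrho_{j+1})$ for $j<k$;*

ii) *$B(x,\delta)$ misses $\mathcal P_k$, and $b\le c_0\delta$;*

iii) *$T^j(I)\cap I=\emptyset$ for $1\le j\le k$.*

*Put*

$$\Delta=\prod_{j=1}^k(C_0\varrho_j^\gamma)+\{C_0(b/\delta)^\gamma\}^k.$$

*If $n\ge C_0$ and $n\Delta^2\le c_0$, then $R_n(x)\ge c_0(b/\log n)^s$.*

**Proof.** *Step 1: two hypotheses.* Let $J=\lceil\log n\rceil$ and $b'=b/(J+1)$. Take a smooth function $g_0$ supported in $(-1/2,1/2)$ with $g_0(0)=1$, and set

$$g(u)=c\,(b')^s\sum_{|i|\le J}(-1)^i\frac{\binom{2J}{J+i}}{\binom{2J}J}\,g_0\Big(\frac{u-x}{b'}-i\Big).$$

This is a central difference of order $2J$. It is supported in $I$, is orthogonal to all polynomials of degree below $2J$, and has $g(x)=c(b')^s$. The summands have disjoint supports and coefficients bounded by one. For small $c$, therefore, $|g|\le1/2$ and $g$ satisfies the Hölder condition.

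Let $Y_j=\pm1$, with $m=0$ under $P_0$ and $m=g$ under $P_1$. Both response distributions belong to $\mathcal M$. Under $P_0$, the responses are independent fair signs, independent of the measurements. A sign with mean $v$ has Kullback–Leibler divergence at most $v^2$ from a fair sign. The chain rule gives

$$\mathrm{KL}(P_1,P_0)\le\sum_{t=1}^nE_1\Big(E_1\big[g(X_t^\circ)\mid X_1,\dots,X_n,Y_1,\dots,Y_{t-1}\big]\Big)^2.\tag{3.1}$$

We will bound the inner expectation uniformly. By the tower property, we may condition on more data. We use all $X_i$ with $|i-t|\le n+k$, and all $Y_i$ with $t-n-k\le i<t$.

Call $\ell(u)=h(y-u)/Z$ a *likelihood factor* if $y$ is real and $Z\asymp(h*q)(y)$. By Condition 3.1 and (1.2), each such factor satisfies

$$q(u)\sup_{|\zeta|\le a_0}|\ell(u+\zeta)|\le C\int_{u-1}^{u+1}q\ell,\qquad \int q\ell\le C.\tag{3.2}$$

All constants below are independent of the observed values.

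*Step 2: the future.* Let $\Lambda_j(u)$ be the likelihood of the measurements after time $t+j$, given $X^\circ_{t+j}=u$. We start from the constant $1$ at the last observation and normalize so that

$$\Lambda_j(u)=\int q(v-T(u))\ell_{j+1}(v)\Lambda_{j+1}(v)\,dv,\qquad \int q\ell_{j+1}\Lambda_{j+1}=1.$$

Here $\ell_{j+1}$ is proportional to $h(X_{t+j+1}-\cdot)$. By (1.2), $\Lambda_j\asymp1$ for every $j$, and so the $\ell_j$ are likelihood factors. Lemma 3.1, for the reflected density and $y_0=x_{j+1}$, gives

$$\Lambda_j(u)=H(T(u))+\int_{x_{j+1}}^{T(u)}G(T(u)-v)\ell_{j+1}(v)\Lambda_{j+1}(v)\,dv,\qquad |H|\le C,\tag{3.3}$$

on the real diameter of $B(x_j,\varrho_j)$.

The points $x_j$ are bounded, so (3.2) bounds $\ell_{j+1}$ on $B(x_{j+1},\varrho_{j+1})$. Integrating along segments, the integral operator in (3.3) takes holomorphic functions on this disc to holomorphic functions on $B(x_j,\varrho_j)$. Its norm for the supremum norms is at most $C\varrho_{j+1}^\gamma$. The same bound holds for bounded functions on the real diameters. For small $c_0$, the bound is at most $1/2$.

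Regard the whole of $\Lambda_k$ as a remainder and iterate (3.3). We obtain, on $I$,

$$\Lambda_0=H^++V^+,\qquad |V^+|\le C\prod_{j=1}^k(C_0\varrho_j^\gamma),\tag{3.4}$$

where $H^+$ is holomorphic and bounded by $C$ on $B(x,3b)$.

*Step 3: the past.* Let $F_j$ be the conditional density of $X^\circ_{t-j}$ given the observations before time $t-j$. It is a mixture of the densities $q(\cdot-T(u))$, so $F_j\asymp q$. By Bayes' formula, $F_j=q*w$, where $w$ is the density of the image under $T$ of the probability measure

$$\ell(u)\{1+Y_{t-j-1}g(u)\}F_{j+1}(u)\,du.$$

Since $|g|\le1/2$, the function $\ell$ here is a likelihood factor.

Let $\chi$ be a real branch of depth $j<k$. Its *children* are the real branches $\xi$ of depth $j+1$ with $T\circ\xi=\chi$. By Lemma 3.2, they account for all real preimages of $\chi(I)$. By iii), $g$ vanishes on each $\xi(I)$. Apply Lemma 3.1 with $y_0=\chi(x)$ and change variables. For $y\in I$ this gives

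$$F_j(\chi(y))=H(\chi(y))+\sum_\xi\pm\int_x^yG(\chi(y)-\chi(v))\,\ell(\xi(v))F_{j+1}(\xi(v))\,\xi'(v)\,dv.\tag{3.5}$$

The signs do not depend on $y$, and $|H\circ\chi|\le Cq(\chi(x))$ on $B(x,3b)$.

For a family of functions $(A_\chi)$ indexed by the real branches of one depth, use the norm

$$\sup_\chi\sup_y|A_\chi(y)|/q(\chi(x)).$$

By Lemma 3.2, on $B(x,3b)$ the factor $G$ in (3.5) is at most $C(b/\delta)^{\gamma-1}$, and $|\xi'|\le C/\delta$. Also $|\xi(v)-\xi(x)|\le a_0$ for small $c_0$. There are at most $2d$ points $\xi(x)$ in each period. Hence (3.2) yields

$$\sum_\xi q(\xi(x))\sup_{v\in B(x,3b)}|\ell(\xi(v))|\le C.$$

If $\chi$ has a child, then $|\chi(x)|\le\|T\|_\infty$, so $q(\chi(x))\ge c$. It follows that the integral operator in (3.5) has norm at most $C(b/\delta)^\gamma\le1/2$. This holds both for holomorphic families on $B(x,3b)$ and for bounded families on $I$.

The family $(F_k\circ\chi)$ has norm at most $C$ on $I$. Regard it as a remainder and iterate. We obtain, on $I$,

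$$F_0=H^-+V^-,\qquad |V^-|\le C\{C_0(b/\delta)^\gamma\}^k,\tag{3.6}$$

where $H^-$ is holomorphic and bounded by $C$ on $B(x,3b)$.

*Step 4: conclusion.* The conditional density of $X_t^\circ$ is $F_0\ell\Lambda_0$, where $\ell$ is a likelihood factor with $y=X_t$. By (3.2), (3.4) and (3.6), it differs on $I$ by at most $C\Delta$ from $H^-\ell H^+$. The latter function is holomorphic and bounded by $C$ on $B(x,3b)$. On $I$ it is within $C3^{-2J}$ of its Taylor polynomial of degree $2J-1$, to which $g$ is orthogonal.

Thus (3.1) is at most $Cn(n^{-2}+\Delta)^2$, which is at most $1/2$ for suitable $c_0$ and $C_0$. By Pinsker's inequality, the total variation distance between $P_0$ and $P_1$ is at most $1/2$. The two-point bound now gives $R_n(x)\ge g(x)/4$. □

It remains to verify ii) and iii) at typical points.

**Lemma 3.4.** *For Lebesgue almost every $x$ with $\lambda(x)>0$, and for all large $k$,*

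$$\operatorname{dist}(x,\mathcal P_k)>2k^{-3},\qquad \min_{1\le j\le k}|x_j-x|>e^{-\sqrt k}.$$

**Proof.** The first inequality fails on a set of measure at most $8dk^{-2}$. By the Borel–Cantelli lemma, it holds eventually at almost every $x$.

For $j\le k$, let $\mathcal E_{k,j}$ be the set of real $x$ that satisfy the first inequality and have $|x_j-x|\le e^{-\sqrt k}$ and $D_j\ge4$. Let $x$ be such a point, with $k$ large. By Lemma 3.2, the inverse branch of $T^j$ that sends $x_j$ to $x$ is univalent within distance $k^{-3}$ of $x_j$. By Koebe's distortion theorem, the modulus of its derivative is $(1+O(1/k))/D_j$ on $B(x_j,k^{-4})$.

Let $I_x$ be the open interval of length $k^{-4}/D_j$ centered at $x$. On $I_x$, the function $T^j(u)-u$ is monotone, with derivative at least $D_j/2$ in modulus. Therefore

$$|\mathcal E_{k,j}\cap I_x|\le4k^4e^{-\sqrt k}|I_x|.$$

Every compact subset of $\mathcal E_{k,j}\cap[-A,A]$ can be covered by finitely many such intervals with no point covered more than twice. It follows that $|\mathcal E_{k,j}\cap[-A,A]|\le16(A+1)k^4e^{-\sqrt k}$. This is summable over $j\le k$ and $k$, so almost every $x$ belongs to only finitely many of the sets.

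If $\lambda(x)>0$, then $D_j\ge4$ for all but finitely many $j$. For each remaining $j$, we have $x_j\ne x$ unless $x$ is periodic. The periodic points are countable, and the lemma follows. □

### 3.2 Main Results

A cycle of period $p$ is *attracting* if $|(T^p)'|<1$ at its points.

**Theorem 3.1.** *Suppose that Conditions 1.1, 2.1 and 3.1 hold.*

A. *For Lebesgue almost every $x$ with $\lambda(x)>0$,*

$$\lim_{n\to\infty}\frac{\log R_n(x)}{\sqrt{\log n}}=-s\sqrt{\frac{\lambda(x)}\gamma}.\tag{3.7}$$

B. *For all but countably many $x$ whose orbit converges to an attracting cycle, there is $c>0$ such that $R_n(x)\ge c(\log n)^{-s}$ for large $n$.*

**Proof.** The upper bound in part A is Theorem 2.1 B. For the lower bound, let $x$ satisfy Lemma 3.4. Fix $\kappa>1$ and put $k=\lceil\kappa\tau_n/\lambda\rceil$. Use the radii of Lemma 2.1, with $b=\varrho_0/3$ and $\delta=k^{-3}$.

Assumptions i) and ii) of Lemma 3.3 hold for large $n$. So does iii), because $T^j(I)\subset B(x_j,e^{-3\sqrt k})$ for $0\le j\le k$, whereas $|x_j-x|>e^{-\sqrt k}$ for $j\ge1$. By (2.1),

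$$\Delta\le\exp\{-\gamma\lambda k^2/2+o(k^2)\}=n^{-\kappa^2/2+o(1)}.$$

Thus $n\Delta^2\to0$, and

$$R_n(x)\ge c_0(b/\log n)^s=\exp\{-(\kappa s+o(1))\tau_n\}.$$

Letting $\kappa\to1$ proves (3.7).

For part B, exclude the periodic points and the countable set $\bigcup_k\mathcal P_k$. On a small complex disc about $x$, the iterates converge uniformly to the cycle. Since $x$ is not periodic, there is $\delta>0$ such that $B(x,\delta)$ is disjoint from all its forward images. The orbit of each of the finitely many critical values meets this disc at most once, and never at $x$. After reducing $\delta$, the disc therefore misses every $\mathcal P_k$.

Choose $\kappa>0$ so small that the products $\prod_{i<j}(|T'(x_i)|+\kappa)$ are bounded in $j$. This is possible because the cycle is attracting. Put

$$\varrho_j=3b\prod_{i<j}(|T'(x_i)|+\kappa).$$

For a sufficiently small fixed $b$, assumptions i)–iii) of Lemma 3.3 hold for every $k$, and $\Delta\le2^{1-k}$. Taking $k=n$ completes the proof. □

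**Remark 3.1.** The error distribution does not appear in (3.7). Normal and Cauchy errors, which give different rates for independent data, give the same exponent here. The exponent is set by the order $\gamma$ of the innovations and the instability of the orbit through $x$. The result concerns $\log R_n(x)$ to first order only, and the error distribution may well affect the next term.

The lower bound also determines the variance of the weights $U_k$. This allows us to undersmooth and obtain a normal limit with no bias term. Let $\hat\sigma_n^2(U)$ be the sample variance of the $M_n$ summands in (2.8).

**Theorem 3.2.** *Suppose that Conditions 1.1 and 2.1 hold, that $T$ is known, and that $x$ is a point with $\lambda(x)>0$ at which (3.7) holds. For each $0<\kappa<1$ there are weights $U^{(n)}$, not depending on the response distribution, with the following property. For every member of $\mathcal M$ with $\inf_uE(Y_0^2\mid X_0^\circ=u)>0$,*

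$$\frac{\hat m_n(U^{(n)})-m(x)}{\hat\sigma_n(U^{(n)})/\sqrt{M_n}}\xrightarrow{\mathcal L}N(0,1).$$

*With probability tending to one, the denominator lies between two constant multiples of $e^{-\kappa s\tau_n}$.*

**Proof.** Put $v_k=EU_k^2$. We first show that

$$\log v_k\sim\gamma\lambda k^2.\tag{3.8}$$

The upper bound follows from Lemma 2.4. Suppose that $\log v_k\le(1-2c)\gamma\lambda k^2$ along a subsequence, for some $0<c<1/2$. Take $n=\lceil\exp\{(1-c)\gamma\lambda k^2\}\rceil$. By Lemma 2.4 and (2.9), $R_n(x)\le e^{-s\lambda k+o(k)}$. But $\tau_n\sim\sqrt{1-c}\,\lambda k$, which contradicts (3.7). This proves (3.8).

Let $k$ be the least index, among those for which $U_k$ is defined, with $v_{k+1}\ge M_ne^{-2\kappa s\tau_n}$. By (3.8), $\lambda k\sim\tau_n$. For large $n$, continuity gives a convex combination $U^{(n)}$ of $U_k$ and $U_{k+1}$ such that

$$E(U^{(n)})^2=M_ne^{-2\kappa s\tau_n}=n^{1+o(1)}.$$

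By Lemma 2.4, $\|U^{(n)}\|_\infty\le n^{1/2+o(1)}$, and the bias is at most $e^{-(s+o(1))\tau_n}$.

Let $Z_n=Y_0U^{(n)}$ and $\sigma_n^2=\operatorname{var}Z_n$. The mean of $Z_n$ is bounded, and the conditional second moment of $Y_0$ is bounded above and below. Hence $\sigma_n^2\asymp M_ne^{-2\kappa s\tau_n}$, and the bias is $o(\sigma_n/\sqrt{M_n})$. Moreover,

$$\frac{E|Z_n-EZ_n|^\nu}{M_n^{\nu/2-1}\sigma_n^\nu}\le\frac{n^{o(1)}}{M_n^{\nu/2-1}}\to0.$$

For independent blocks, this Lyapunov condition gives both the central limit theorem and $\hat\sigma_n^2/\sigma_n^2\to1$ in probability. The total variation bound stated after (2.8) transfers both conclusions to the observed blocks. □

## Appendix: Proof of Lemma 2.2

*Case A.* Let $N$ be the first index for which $T^N(B(x,\varrho_0))$ contains a point with imaginary part at least $a$ in modulus, and put $N=\infty$ if there is none. By Lemma 2.1, $N>k$. For finite $j$ with $1\le j\le N$, the iterate $T^j$ is holomorphic on the disc and is bounded by the supremum of $|T|$ on the strip. Cauchy's estimate gives $\varrho_0D_j\le C$. Since $\log D_j=\lambda j+o(j)$, it follows that $N$ is finite and $N=k+o(k)$. Take $z_0$ in the disc with $|\operatorname{Im}T^N(z_0)|\ge a$.

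*Case B.* We first construct the end of the orbit. Every complex $w$ has a preimage under $T$. Since $T$ is periodic and $|T(z)|\ge ce^{d|\operatorname{Im}z|}$ for large $|\operatorname{Im}z|$, it has a preimage $w'$ with

$$|w'|\le C\log(2+|w|).$$

Choose $A_1>\sup_{|\operatorname{Im}z|\le1}|T(z)|$ so large that this bound is at most $|w|/2$ whenever $|w|>A_1$. Starting at $ik^3$, take such preimages until a point $w_*$ with $|w_*|\le A_1$ is first reached. This takes $O(\log k)$ steps, and all the preimages have modulus $O(\log k)$. Since $|T(w_*)|>A_1$, we have $|\operatorname{Im}w_*|>1$.

We now join a point near $x$ to $w_*$. Schottky's theorem states that a holomorphic function $F$ on the unit disc that omits $0$ and $1$ is bounded on $|z|\le1/2$ by a constant depending only on a bound for $|F(0)|$; see Conway (1978). If $T^j$ omits $w_*$ on a disc $B(x,r)$, then by symmetry it also omits $\bar w_*$. Apply the theorem to $(T^j-w_*)/(\bar w_*-w_*)$, noting that the real orbit $\{x_j\}$ is bounded. We obtain a constant $A_2>1+\sup_j|x_j|$, independent of $j$, $r$ and $k$, such that

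$$\max_{B(x,r/2)}|T^j|\ge A_2\quad\Longrightarrow\quad w_*\in T^j(B(x,r)).\tag{A.1}$$

Let $\rho_j$ be the largest $r\le1$ such that $|T^p|\le A_2$ on $B(x,r)$ for all $p\le j$. Cauchy's estimate gives $\rho_j\le A_2/D_j$. Lemma 2.1, with $j$ in place of $k$, gives $\rho_j\ge e^{-\lambda j-5\omega_j}$ for large $j$. Thus $\rho_j$ is nonincreasing and

$$\log\rho_j=-\lambda j+o(j).\tag{A.2}$$

Fix an integer $p_0>(\log2)/\lambda$. We claim that there is $k'=k+o(k)$ with

$$\rho_{k'}\le\varrho_0,\qquad \rho_{k'+p_0}\le\rho_{k'}/2.\tag{A.3}$$

Indeed, fix $\kappa>0$ and let $k$ be large. By (A.2), the first inequality holds throughout the range $(1+\kappa)k\le k'\le(1+2\kappa)k$. If the second failed throughout this range, $\log\rho_j$ would decrease over it by at most $\kappa k(\log2)/p_0+O(1)$. By (A.2) the decrease is $\lambda\kappa k+o(k)$, a contradiction. Since $\kappa$ is arbitrary, the claim follows.

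By (A.3) and the maximality of $\rho_{k'+p_0}$, some iterate $T^p$ with $p\le k'+p_0$ attains modulus $A_2$ in $B(x,\rho_{k'}/2)$. By (A.1), there is $z_0\in B(x,\rho_{k'})$ with $T^p(z_0)=w_*$.

Lemma 2.1 gives $|\operatorname{Im}z_j|\le e^{-3\omega}$ for $j\le k$, and so $p>k$. The points $z_j$ with $j\le k'$ have modulus at most $A_2$. Since $p_0$ is fixed, those with $j\le p$ are bounded by a constant. From $z_p=w_*$ the orbit follows the preimages constructed above and reaches $z_N=ik^3$, with $N=p+O(\log k)=k+o(k)$. Finally,

$$\sum_{j<N}|\operatorname{Im}z_j|\le(k+1)e^{-3\omega}+C(p-k)+O(\log^2k)=o(k).\qquad\square$$
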